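# Active Machines versus Communication for Connectivity in the Dynamic Massively Parallel Computation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic MPC model of Italiano, Lattanzi, Mirrokni and Parotsidis judges an algorithm by its rounds, its active machines and its communication. Their connectivity algorithm stores a graph of size $N$ on machines of memory $O(\sqrt N)$, sends $O(\sqrt N)$ words per update, and can answer a query from two machines. We show that it is one point on an exact trade-off.

Fix $t\ge 2$, and let a query activate $t$ machines besides a coordinator and err with probability $o(1)$. We prove that the optimal amortized communication per operation is $N^{1/t\pm o(1)}$. With polylogarithmic communication, a query must activate $\Omega(\log N/\log\log N)$ machines. Hence no connectivity algorithm makes all three costs constant.

The lower bounds rely on no conjecture and hold for randomized algorithms on forests. They assume that a machine stays idle until it is sent a message. They allow arbitrary local computation, arbitrary encodings, and polynomially many machines and rounds.

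## 1 Introduction

A large graph that keeps changing is usually stored on a cluster, and the cluster is usually shared with other jobs. An update or a query should therefore disturb few machines and move little data. Italiano, Lattanzi, Mirrokni and Parotsidis [11] formalized these goals in the dynamic Massively Parallel Computation (DMPC) model. An input of size $N$ is spread over machines of memory $O(\sqrt N)$. An algorithm is charged for its rounds, its active machines per round, and its communication per round. They call it *ideal* if all three are constant.

For connected components, [11] gives two algorithms, and neither is ideal. The first broadcasts changes to an Euler tour, using $O(1)$ rounds, $O(\sqrt N)$ machines and $O(\sqrt N)$ words. The second simulates a sequential data structure, using $O(1)$ machines and words per round and polylogarithmically many amortized rounds. The authors ask whether the first algorithm can be made to use fewer machines, and they ask for lower bounds in the model.

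Sequential lower bounds do not answer these questions, because a DMPC machine computes on its own memory for free. Prefix sums are an example. They need $\Omega(\log N)$ time per operation sequentially [19], yet they have an ideal DMPC algorithm: store blocks of $\sqrt N$ entries on separate machines, and keep the block totals on a coordinator. In this paper we show that connectivity has no such shortcut, and we determine how much communication each additional machine per query saves.

**Related work in the MPC model.** Dhulipala et al. [6] maintain connectivity in constant rounds with $\widetilde O(n^{\delta})$ communication per update, for any fixed $\delta>0$. Their hardness result is the P-completeness of adaptive batches. Gilbert and Li [8] and Nowicki and Onak [17] maintain minimum spanning forests under batches of updates, and [8] also bounds the batch size that the $k$-machine model can handle. Czumaj, Mishra and Mukherjee [5] reduce the total memory. For static problems, the unconditional round bounds of Roughgarden, Vassilvitskii and Wang [21] are constant when machines have polynomial memory. We know of no published super-constant lower bound for a single connectivity operation in the DMPC model.

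**Related work on data structure lower bounds.** In the cell-probe model with $w$-bit cells and worst-case update time $t_u$, union-find and connectivity queries need $\Omega(\log n/\log(wt_u))$ probes [7, 1, 16]. If a machine is treated as one cell, this bound is a constant. Aryanfard et al. [3] prove polynomial bounds for connectivity in a different model, where a small workspace has read-only access to the graph.

Our hard graphs are the layered random forests of Fredman and Saks [7], in the form used by Pătraşcu and Thorup [20]. We also use their idea of examining each layer from the moment it was built. Viewing a query as a sender of short messages goes back at least to [15]. Our hashing of machines is related to cell sampling [18, 12] and to the hashing of addresses in [20].

The accounting is what changes. Cell-probe proofs charge each probe to the time when the cell was last written. Here every machine may have been written recently, and it may mix data of all ages. We instead measure the information carried by the hashed names of the active machines.

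**Our results.** Table 1 lists the bounds for memory $\Theta(\sqrt N)$ per machine. Machines and communication are counted over a whole operation, and one coordinator is not counted. Section 2 states the conventions.

| Active machines | Words per operation | Comments |
|---|---|---|
| *Lower bounds (randomized, amortized communication)* | | |
| $t$ per query, $t$ fixed | $N^{1/t-o(1)}$ | Forests, error $o(1)$. |
| $t$ per insertion, $t$ fixed | $N^{1/t-o(1)}$ | Spanning forest or approximate MST that reports its changes, error $o(1)$. |
| $\Omega(\log N/\log\log N)$ per query | if polylogarithmic | Forests, constant error below $1/2$. |
| any number | $\Omega(\log N/\log\log N)$ | Forests, constant error below $1/2$. |
| *Upper bounds (deterministic)* | | |
| $2$ per query | $O(\sqrt N)$ | The algorithm of [11]. |
| $t$ per query, $2\le t\le\log N$ | $O(tN^{1/t})$ | Forests, worst case, $O(t)$ rounds. |
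| $t$ per query, $2\le t\le\log N$ | $O(tN^{1/t}+\log^2N)$ | All graphs, amortized. |
| $O(t)$ per operation, $5\le t\le\log N$ | $O(tN^{1/t})$ | Forests, worst case, $O(t)$ rounds. |

*Table 1: Bounds for dynamic connectivity in the DMPC model.*

*The exact exponent.* Our main result is the lower bound $N^{1/t-o(1)}$, which is attained for every fixed integer $t\ge2$. The case $t=2$ shows that the Euler tour algorithm of [11] is optimal, up to a factor $N^{o(1)}$, among algorithms whose queries use two machines. The upper bounds combine known tools, and their purpose is to show that the exponent is right.

*No ideal algorithm.* Suppose every operation takes $r$ rounds, with $a$ active machines and $c$ words per round. Then $r\cdot a\cdot\log(rc\log N)=\Omega(\log N)$. Moreover, any algorithm that sends $O(1)$ words per round, such as the second algorithm of [11], needs $\Omega(\log N/\log\log N)$ amortized rounds.

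*Few machines per update.* The lower bounds also apply to algorithms that answer no queries but maintain a spanning forest and report its changes. Such an algorithm can use a constant number of machines per update only if its communication is polynomial.

**Road map.** Section 2 describes the model. Section 3 proves the lower bound, and Section 4 derives its consequences. Section 5 presents the algorithms, and Section 6 lists what remains open.

## 2 The model

The graph has $n$ vertices and at most $m$ edges, and $N=n+m$. Logarithms are binary, and a word has $\Theta(\log n)$ bits. There are at most $n^{O(1)}$ machines, each with a memory of $S$ words. The setting of [11] is $S=O(\sqrt N)$, but Section 3 allows other values.

The graph starts empty. The operations $insert(u,v)$, $delete(u,v)$ and $connected(u,v)$ arrive one at a time. Each is processed in at most $n^{O(1)}$ synchronous rounds. A message sent in one round is read in the next, and it costs at least one word.

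**Active machines.** Operations arrive at a fixed machine, the *coordinator*, which also announces the answers. Any other machine is idle, with its memory unchanged, until it is sent a message during the current operation. It is then *active* until that operation ends. If an algorithm prefers to receive an operation elsewhere, the coordinator can forward it.

The coordinator and the active machines may compute anything from their memories, their incoming messages, their names, the operation number, the round number and a shared random string.

**Complexity of an algorithm.** The operation sequence is fixed before the random string is drawn. An algorithm has *parameters* $(t,C,\epsilon)$, with $C\ge1$, if the following hold.

– Before its answer is announced, each query activates at most $t$ machines in expectation, not counting the coordinator.

– On every sequence of at least $n$ operations, the expected communication is at most $C$ words per operation.

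– Each query is answered incorrectly with probability at most $\epsilon$.

An algorithm with $r$ rounds per operation, $a$ active machines per round and $c$ words per round has $t\le ra$ and $C\le rc$.

## 3 A lower bound for fully-dynamic connectivity

Throughout this section we fix an algorithm with parameters $(t,C,\epsilon)$, and we assume that $n$ is large.

**Overview.** The graph consists of two trees with many random layers, and a query asks about two random leaves. We hash the name of every machine to slightly more than $\log C$ bits. The *signature* of a query lists the hash values of the machines it activates, so it has about $t\log C$ bits. We show that, given the history, the signature carries almost $\log(n/S)$ bits of information about each of the two leaves. This yields $t\log C\gtrsim 2\log(n/S)$.

The argument treats one layer at a time. The machines that share a few hash values have received few words since that layer was built. So the signature must narrow down the leaf's ancestor in that layer, or else the answer is a coin flip. We stop at the first bit of the signature at which this happens. The set of candidates at that point has a short description, so it is scattered among the random groups of siblings. It therefore tells us almost exactly which sibling is the ancestor. These contributions add up over the layers.

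**The operation sequence.** Let $\gamma$ be a sufficiently large constant. Fix an integer $\ell\ge\log\log n$ with $\log(n/S)\ge\gamma\ell$, and put
$$\lambda=\lceil\log n\rceil,\qquad \beta=2^\ell .$$
Let $L$ be the largest integer with $\beta^L\le n/(8\lambda^{10}S)$. Let $k_L$ be the largest even integer with $k_L\beta^L\le n/4$, and put $k_i=k_L\beta^{L-i}$. Then
$$7\le L<\lambda,\qquad L\ell\ge\log(n/S)-O(\ell),\qquad k_L\ge\lambda^{10}S,\qquad n/8\le k_0\le n/4. \tag{1}$$

Take disjoint vertex sets $V_0,\dots,V_L$ with $|V_i|=k_i$, and a set $V_{L+1}$ of two *roots*. All other vertices stay isolated. For $0\le i\le L$, the edges between $V_i$ and $V_{i+1}$ are given by a parent map $\pi_i:V_i\to V_{i+1}$ whose fibers all have the same size. To *redraw* $\pi_i$, we delete its edges, if any, and insert those of a new uniformly random map of this kind.

The sequence has steps $\tau=0,1,\dots,\beta^L-1$. In step $\tau$ we first redraw every $\pi_i$ for which $\beta^{L-i}$ divides $\tau$, in increasing order of $i$. We then ask $(L+1)k_L$ independent uniform queries from $V_0\times V_0$.

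The graph is always a forest. The map $\pi_i$ is redrawn $\beta^i=k_0/k_i$ times. Hence there are $(L+1)k_0$ queries, and the number of updates lies between $(L+1)k_0\ge n$ and $2(L+1)k_0$.

Choose one of the query positions uniformly, and let $q=(u,v)$ be the query asked there. Let $\omega$ consist of this position, all earlier operations and the random string. Given $\omega$, the leaves $u$ and $v$ are independent and uniform. We write $u_i$ and $v_i$ for their current ancestors in $V_i$, which are uniform in $V_i$.

Let $D_i$ be the number of words sent between the start of the latest redraw of $\pi_i$ and the arrival of $q$.

**Lemma 3.1.** $\mathbb E[D_i]=O(\lambda Ck_i)$.

*Proof.* Cut the steps into $k_0/k_i$ blocks of $\beta^{L-i}$ consecutive steps. The words counted by $D_i$ are sent within the block that contains $q$, and this block is uniformly random. The expected communication of the whole sequence is $O(\lambda Ck_0)$. ∎

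Besides Lemma 3.1, we use only two facts about the algorithm's performance. The chosen query activates at most $t$ machines in expectation, and it errs with probability at most $\epsilon$.

**Signatures.** Put $b=\lceil\log(\lambda^{11}C\beta)\rceil$. Let $h$ assign independent uniform $b$-bit strings to the machines. It is used only in the analysis and is independent of $\omega$ and $q$.

Let $M_1,\dots,M_p$ be the machines other than the coordinator that are sent a message before the round in which $q$ is answered. Order them by the round of their first message, breaking ties by name. The signature of $q$ is the bit string
$$\sigma=\sigma(q)=1\,h(M_1)\,1\,h(M_2)\cdots 1\,h(M_p)\,0 .$$
Strings of this form are prefix-free, so
$$H(\sigma\mid\omega,h)\le\mathbb E|\sigma|\le t(b+1)+1. \tag{2}$$

Once $\omega$ and $h$ are fixed, every pair in $V_0\times V_0$ has a signature and an answer. Let $Q_s$ be the set of pairs whose signature starts with the string $s$. We consider only strings with $Q_s\neq\emptyset$.

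The string $s$ *names* a machine $M$ if $h(M)$ is one of the hash values written completely in $s$. Every string also names the coordinator.

**Lemma 3.2.** *Suppose we know $s$, $h$, the random string, the operation number, and the memories of the machines named by $s$ when $q$ arrives. Then we can compute $Q_s$. If $s$ is a whole signature, we can also compute the algorithm's answer to every pair in $Q_s$.*

*Proof.* Simulate the query on any pair. Stop when the answer is announced, or at the end of the first round in which a machine not named by $s$ is sent a message. Up to this point only named machines have acted, so the simulation is possible.

In the first case we know the signature and the answer. In the second case we know a prefix of the signature that ends with a hash value not written completely in $s$. This prefix is not a prefix of $s$. It therefore either extends $s$ or disagrees with $s$ in some position, which decides membership in $Q_s$. If $s$ is a whole signature, every pair in $Q_s$ falls under the first case. ∎

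**Patches.** From here through Lemma 3.5, fix a layer $i\in\{0,\dots,L-1\}$ and put
$$k=k_{i+1},\qquad \eta=\lambda^{-3},\qquad P=\eta^2k/2 .$$
By (1), $P\ge\lambda^4/2$. The *old memory* of a machine is its memory at the start of the latest redraw of $\pi_i$.

The *log* of a machine lists the messages it has received since that time. Each message is recorded with its sender, its round, and the number and duration of its operation. For a machine other than the coordinator, the old memory, the log and the random string determine the current memory. All logs together take $O(\lambda D_i)$ bits.

The *patch* of $s$ starts with the operation number and the current memory of the coordinator. It then has one self-delimiting entry for each other machine that is named by $s$ and has a nonempty log. The entry holds the machine's name, followed by the shorter of its log and its current memory.

We call $s$ *cheap* if $|s|\le\lambda^2$ and its patch has at most $P$ bits. Every prefix of a cheap string is cheap.

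**Lemma 3.3.** *If $\mathbb E|\sigma|\le2\lambda$, then $\sigma$ is cheap with probability $1-O(1/\lambda)$.*

*Proof.* By Markov's inequality, $|\sigma|>\lambda^2$ has probability at most $2/\lambda$. This event does not depend on $h$, so fix $\omega$ and $q$ outside it.

The coordinator and $M_1,\dots,M_p$ contribute $O(\lambda^3S)$ bits to the patch. Any other machine is named by $\sigma$ with probability at most $\lambda^2/2^b$ over $h$. Now average over $\omega$ and $q$, counting zero when $|\sigma|>\lambda^2$. By Lemma 3.1, (1) and $k_i=\beta k$, the expected length of the patch is
$$O\!\left(\lambda^3S+\frac{\lambda^3\,\mathbb E[D_i]}{2^b}\right)=O\!\left(\lambda^3S+\frac{\lambda^4C\beta k}{\lambda^{11}C\beta}\right)=O(k/\lambda^7)=O(P/\lambda).$$
A second application of Markov's inequality finishes the proof. ∎

**Heavy and crowded vertices.** For fixed $\omega$ and $h$, and for $y\in V_i$, let
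$$w_s(y)=\Pr\big[\,y\in\{u_i,v_i\}\;\big|\;q\in Q_s\big],\qquad Y_s=\{y\in V_i: w_s(y)\ge 2/k\}.$$
The vertices of $Y_s$ are *heavy*. The weights sum to at most $2$, so $|Y_s|\le k$. For the empty string every weight is less than $2/k_i$, so no vertex is heavy.

A vertex $y\in Y_s$ is *crowded* in $Y_s$ if more than $\lambda$ vertices of $Y_s$ have parent $\pi_i(y)$. Finally, let
$$U_s=\{(u,v)\in Q_s:\ u_i\ne v_i\text{ and }\{u_i,v_i\}\not\subseteq Y_s\}.$$

**Lemma 3.4.** *With probability at least $1-1/n$ over $(\omega,h)$, every cheap string $s$ has the following properties.*

*(a) Fewer than $\eta k$ vertices are crowded in $Y_s$.*

*(b) If $s$ is a whole signature, then*
$$\Pr[\text{the answer is wrong}\mid q\in Q_s]\ \ge\ \tfrac12\Pr[q\in U_s\mid q\in Q_s]-\eta .$$

*Proof.* Condition on $h$, the random string, the position of the chosen query, and all operations before the latest redraw of $\pi_i$. This fixes the old memories. It also fixes the current maps $\pi_0,\dots,\pi_{i-1}$, because a redraw of any of them is followed by a redraw of $\pi_i$ in the same step. The current maps $\pi_i,\dots,\pi_L$ remain independent and uniform.

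A *candidate* is a string of at most $\lambda^2$ bits together with a patch of at most $P$ bits. There are at most $2^{\lambda^2+P+2}$ candidates. Apply the procedure of Lemma 3.2 to each of them, and discard those for which it fails or returns no pairs.

Each remaining candidate determines $Q_s$, $w_s$, $Y_s$ and $U_s$. If $s$ is a whole signature, it also determines the answers on $Q_s$. None of these objects depends on $\pi_i,\dots,\pi_L$. Every cheap string, with its true patch, is a candidate. So it suffices to bound the failure probability of one candidate and take a union bound.

For (a), put $j=\lceil\eta k\rceil$ and $g=\lceil j/\lambda\rceil\le 2j/\lambda$. Suppose that at least $j$ vertices are crowded. By taking groups of siblings one at a time, we find $j$ vertices of $Y_s$ whose parents lie in a set of $g$ vertices. For fixed sets of these sizes, this has probability
$$\prod_{x=0}^{j-1}\frac{g\beta-x}{k\beta-x}\le(g/k)^j ,$$
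where the product is zero if $j>g\beta$. Since $k\le2^\lambda$, property (a) fails with probability at most
$$\binom kj\,k^{g}\left(\frac gk\right)^{j}\le\left(\frac{ek}{j}\right)^{j}4^{j}\left(\frac{2j}{\lambda k}\right)^{j}=\left(\frac{8e}{\lambda}\right)^{j}\le e^{-P}.$$

For (b), color each vertex of $V_i$ by the root above it. This is a uniformly random coloring with two classes of equal size. A pair $(u,v)$ is connected exactly when $u_i$ and $v_i$ have the same color. Let $W$ be the number of wrongly answered pairs in $U_s$, divided by $|Q_s|$.

First suppose that the colors are independent fair bits, and fix those on $Y_s$. The answer to each pair in $U_s$ is then wrong with probability exactly $1/2$, so $\mathbb E[W]=\frac12|U_s|/|Q_s|$. Changing the color of a vertex $y\notin Y_s$ changes $W$ by at most $w_s(y)$, and
$$\sum_{y\notin Y_s}w_s(y)^2\le\frac2k\cdot2=\frac4k .$$
By the bounded differences inequality [13], $W<\mathbb E[W]-\eta$ has probability at most $\exp(-2\eta^2k/4)=e^{-P}$. Independent colors form equal classes with probability at least $1/(k_i+1)\ge1/n$. So under the true distribution, (b) fails with probability at most $ne^{-P}$.

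The union bound gives $2^{\lambda^2+P+2}(n+1)e^{-P}$, which is at most $1/n$ because $P\ge\lambda^4/2$. ∎

**Lemma 3.5.** *If $\mathbb E|\sigma|\le2\lambda$, then*
$$I(\sigma;u_i\mid u_{i+1},\omega,h)\ \ge\ (1-2\epsilon)\ell-O(\log\log n).$$
*The same holds for $v$ in place of $u$.*

*Proof.* Let $\mathcal G$ be the event that $\sigma$ is cheap and the conclusion of Lemma 3.4 holds. By Lemmas 3.3 and 3.4, $\Pr[\mathcal G]=1-O(1/\lambda)$. Averaging (b) over the cheap signatures gives
$$\epsilon\ \ge\ \tfrac12\Pr[\mathcal G\text{ and }q\in U_\sigma]-\eta .$$
Also $\Pr[u_i=v_i]=1/k_i$. Hence
$$\Pr[\mathcal G\text{ and }u_i\in Y_\sigma]\ \ge\ 1-2\epsilon-O(1/\lambda). \tag{3}$$

On the event in (3), consider the shortest prefix $s$ of $\sigma$ with $u_i\in Y_s$. It is cheap and nonempty. Write $s^-$ for $s$ without its last bit, so that $u_i\notin Y_{s^-}$. We claim that $u_i$ is rarely crowded in $Y_s$.

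Fix $(\omega,h)$ satisfying Lemma 3.4, and fix a nonempty cheap string $s$. By (a), fewer than $\eta k$ vertices are crowded in $Y_s$. Those outside $Y_{s^-}$ have weight $w_{s^-}(y)<2/k$. Therefore
$$\Pr\big[q\in Q_s,\ u_i\notin Y_{s^-},\ u_i\text{ crowded in }Y_s\big]\ \le\ \Pr[q\in Q_{s^-}]\cdot\eta k\cdot\frac2k .$$
Now sum over $s$. Each string $s^-$ has two extensions, there are at most $\lambda^2$ lengths, and the sets $Q_{s^-}$ of any one length are disjoint. So the sum is at most $4\eta\lambda^2=4/\lambda$, which proves the claim.

Given $\sigma$, $u_{i+1}$, $\omega$ and $h$, form a list as follows. For each nonempty prefix $s$ of $\sigma$ of length at most $\lambda^2$, add the children of $u_{i+1}$ that lie in $Y_s$ and are not crowded in it. Each prefix adds at most $\lambda$ vertices, so the list has at most $\lambda^3$ entries. By (3) and the claim, it misses $u_i$ with probability at most $2\epsilon+O(1/\lambda)$.

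In every case $u_i$ is one of the $2^\ell$ children of $u_{i+1}$. Conditioning on whether the list contains $u_i$ gives
$$H(u_i\mid\sigma,u_{i+1},\omega,h)\ \le\ 1+3\log\lambda+\big(2\epsilon+O(1/\lambda)\big)\ell .$$
The lemma follows, since $H(u_i\mid u_{i+1},\omega,h)=\ell\le\lambda$. The argument for $v$ is identical. ∎

**Theorem 3.6.** *There is a constant $\gamma$ such that the following holds for all large $n$. Suppose a DMPC algorithm with memory $S$ per machine maintains connectivity in $n$-vertex forests with parameters $(t,C,\epsilon)$. Then for every integer $\ell\ge\log\log n$ with $\gamma\ell\le\log(n/S)$,*
$$t\,(\log C+\gamma\ell)\ \ge\ 2\left(1-2\epsilon-\frac{\gamma\log\log n}{\ell}\right)\left(\log\frac nS-\gamma\ell\right).$$

*Proof.* We may assume that the first bracket on the right is positive. Note that $b+1\le\log C+\gamma\ell$. If $\mathbb E|\sigma|>2\lambda$, the theorem follows at once from (2). Otherwise Lemma 3.5 applies to every layer.

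Condition all information quantities on $(\omega,h)$. Since $u$ and $v$ are independent,
$$H(\sigma)\ \ge\ I(\sigma;u,v)\ \ge\ I(\sigma;u)+I(\sigma;v).$$
Since $u_i$ determines $u_{i+1}$, the chain rule gives
$$I(\sigma;u)=I(\sigma;u_L)+\sum_{i=0}^{L-1}I(\sigma;u_i\mid u_{i+1}),$$
and likewise for $v$. Combining these with (2) and Lemma 3.5,
$$t(b+1)+1\ \ge\ 2L\big((1-2\epsilon)\ell-O(\log\log n)\big).$$
The additive $1$ is absorbed by the error term, and $L\ell\ge\log(n/S)-\gamma\ell$ by (1). ∎

## 4 Consequences for connected components and approximate MST

We now take $S=O(\sqrt N)$. The hard graphs have $N=\Theta(n)$, so $2\log(n/S)\ge\log N-O(1)$.

**Corollary 4.1.** *Suppose $\epsilon$ is bounded by a constant smaller than $1/2$. Every algorithm for connectivity in forests with parameters $(t,C,\epsilon)$ satisfies the following.*

*(i) If $t>0$ is fixed, then $C\ge N^{(1-2\epsilon)/t-o(1)}$. In particular, $C\ge N^{1/t-o(1)}$ when $\epsilon=o(1)$.*

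*(ii) $t=\Omega\big(\log N/\log(C\log N)\big)$.*

*(iii) $C=\Omega(\log N/\log\log N)$, whatever the value of $t$.*

*Proof.* For (i), apply Theorem 3.6 with $\ell=\lceil\sqrt{\log n}\,\rceil$. For (ii), apply it with $\ell=\lceil2\gamma\log\log n/(1-2\epsilon)\rceil$.

For (iii), note that at least a third of the operations in the hard sequence are queries, and that every activated machine is sent a word. So the chosen query activates at most $3C$ machines in expectation. The proof of (ii) then applies with $t=3C$. ∎

By (iii), no ideal algorithm exists, even with amortization and randomization. Substituting $t\le ra$ and $C\le rc$ in (ii) gives the bound on the three costs stated in the introduction.

The next corollary concerns algorithms that answer no queries. We require only that, after an insertion, the coordinator is told whether the number of edges in the maintained forest grew.

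**Corollary 4.2.** *Suppose an algorithm maintains a spanning forest, for example an exact or approximate minimum spanning forest, with amortized communication $C$. Suppose each insertion activates at most $t$ machines in expectation, and its report is wrong with probability at most $\epsilon$. Then the conclusions of Corollary 4.1 hold, under the same condition on $\epsilon$.*

*Proof.* Give all edges weight $1$. In the hard sequence, replace each query $(u,v)$ by $insert(u,v)$ followed by $delete(u,v)$. If $u=v$, do nothing and answer yes. The forest grows exactly when $u$ and $v$ were disconnected.

Section 3 now applies with this insertion in the role of the query. The sequence has between $n$ and $4(L+1)k_0$ operations. So Lemma 3.1 still holds, and for (iii) we use $t=4C$. ∎

**Corollary 4.3.** *Parts (i) and (ii) of Corollary 4.1 also hold for algorithms that support only insertions and queries, provided each insertion sends at most $C$ words in expectation.*

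*Proof.* Let $q$ be the first query of step $0$. No deletion precedes it, and $\mathbb E[D_i]\le C(k_i+\dots+k_L)\le2Ck_i$. This replaces Lemma 3.1. ∎

## 5 Fully-dynamic DMPC algorithms attaining the bound

In this section $S=\Theta(\sqrt N)$, with a sufficiently large constant. Fix an integer $t$ with $2\le t\le\log N$, and put
$$B=\lceil N^{1/t}\rceil,\qquad d=\lfloor(t-1)/2\rfloor .$$
We first treat forests, using $O(\sqrt N)$ machines.

**Overview.** We keep Euler tours [9, 22] in search trees of degree $\Theta(B)$. Search trees of polynomial degree are also used for this purpose in [6]. A query climbs only $d$ levels from each endpoint. At height $d$ we maintain explicit tour positions by broadcast, as [11] does for individual vertices. When $t$ is odd, replication lets one machine serve both endpoints at that height.

**Initialization and bookkeeping.** Each tree of the forest is represented by a list with one item per vertex and two items per edge. Linking or cutting creates or destroys two items, and it takes $O(1)$ splits and concatenations of lists [22].

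Each list forms the leaves of a $(B,2B)$-tree, which has height $O(t)$. A node is a record of $O(B)$ words on a single machine. It holds the address of its parent, the addresses of its children, and the number of leaves below each child. All records together take $O(N)$ words, and the coordinator tracks the free space on every machine.

Leaves never move, and the address of a vertex's item is computed from the vertex's name. A separate $(B,2B)$-search tree maps each forest edge to its two items. We identify a list by the address of its root.

An *anchor* is a node of height $d$ with at least $B^d$ leaves. Every node of height $d$ other than a root is an anchor. The *label* of an anchor consists of the address of its root and the position of its first leaf in the list. Each child of an anchor stores the location of the label along with its parent pointer. If $d=0$, the label of a vertex's item has a fixed location computed from the vertex's name.

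There are at most $3N/B^d$ anchors, and $\sqrt N\le B^{t/2}$. So the labels fit into $g=O(B^{t/2-d})$ groups of at most $\sqrt N$ labels each. The groups are placed as follows.

– If $t$ is even, then $g=O(B)$, and each group has its own machine.

– If $t$ is odd, then $g=O(\sqrt B)$, and each pair of groups has a machine that stores both.

In either case there are $O(B)$ label machines.

**Handling updates.** The standard procedures for splitting and concatenating $(B,2B)$-trees [14] touch $O(t)$ nodes, and these include all ancestors of any touched node. An untouched node keeps its leaves, although it may receive a new parent.

The coordinator fetches the touched records and restructures them locally. It writes the resulting internal nodes to machines that have room. It then sends new parent pointers, with label locations where needed, to their $O(tB)$ children.

The labels of the untouched anchors all change by one rule, described by $O(1)$ words. The rule consists of the old and new roots, together with the split position or the length of the first list. The coordinator sends this rule to every label machine. It then replaces the labels of the $O(t)$ touched anchors, which it can compute because it holds all their ancestors. Each of these labels goes to at most $g$ machines.

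**Handling queries.** From each endpoint, read the records at heights $0,\dots,d-1$, stopping early at a root. If the walk does not stop early, it yields either the location of a label or the address of a node of height $d$ that is not an anchor. Such a node is the root. Read the labels that are needed, and compare the two roots.

**Theorem 5.1.** *For every integer $t$ with $2\le t\le\log N$, there is a deterministic algorithm for connectivity in forests whose queries activate at most $t$ machines besides the coordinator. It uses $O(N)$ total memory, and every operation takes $O(t)$ rounds and $O(tN^{1/t})$ words in the worst case.*

*For general graphs, the same query bound holds with $O(N\log N)$ total memory. An update then takes $O(\log^2N)$ amortized rounds and $O(tN^{1/t}+\log^2N)$ amortized words.*

*Proof.* The two walks activate at most $2d$ machines. The labels are read from at most two machines if $t$ is even, and from at most one if $t$ is odd. The total is at most $t$ in both cases.

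An update reads and writes $O(t)$ records of $O(B)$ words each. It then sends $O(tB)$ words of pointers and labels in $O(1)$ further rounds. The coordinator has room for all of this, since $tB=O(\sqrt N)$.

For general graphs we use the deterministic algorithm of Holm, de Lichtenberg and Thorup [10]. It maintains a spanning forest in $O(\log^2n)$ amortized time and $O(m+n\log n)$ space, and it changes at most two forest edges per update. The simulation of [11, Section 7] executes each sequential step in $O(1)$ rounds and words. We pass the forest changes to the structure above, which answers all queries. ∎

Together with Corollary 4.1(i), this shows that the optimal amortized communication is $N^{1/t\pm o(1)}$ for every fixed integer $t\ge2$ and error $o(1)$.

### 5.1 Extending to few machines per update

On forests, updates can also be confined to $O(t)$ machines. We drop the labels and let queries climb to the roots. The only step that still activates many machines is the writing of parent pointers. We delay these writes in buffers, in the manner of [2, 4] and of the update-history in [11].

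**Theorem 5.2.** *For every integer $t$ with $5\le t\le\log N$, connectivity in forests can be maintained deterministically in $O(N)$ total memory so that every operation uses $O(t)$ rounds, $O(t)$ active machines and $O(tN^{1/t})$ words in the worst case.*

*Proof.* A split or concatenation produces at most $F=O(tB)=O(N^{1/4})$ pointer writes. Partition the machines that store records into at most $K=O(N^{1/4})$ clusters of at most $K$ machines each. Give each cluster an additional *relay* machine.

The coordinator appends the new writes to a buffer. If the buffer now holds more than $KF$ writes, then at least $F$ of them are for one cluster. The coordinator sends the oldest $F$ of these to that cluster's relay. If the relay now holds more than $KF$ writes, it likewise delivers the oldest $F$ writes for one of its machines. This activates at most two machines, and no buffer ever holds more than $(K+1)F=O(\sqrt N)$ writes.

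To read a record, we contact its machine and its relay. We apply the record's pending writes in order, including those at the coordinator, and remove them from the buffers. Every record is read before it is moved or destroyed, so no write becomes stale. An operation reads and creates $O(t)$ records, which gives the stated bounds. ∎

## 6 Discussion and Open Problems

Broadcasting Euler tour indices to all machines may look wasteful. Our results show that its cost is nearly optimal if queries are to be answered from two machines. Lowering the exponent requires more machines per query, and neither more rounds nor more total memory can substitute for them.

The lower bound has one clear limitation. It counts the machines activated during a whole query, so it restricts the number of rounds only when few machines are active per round.

*Open problems.* Can connectivity be maintained in $O(1)$ rounds with polylogarithmically many machines and words? Theorem 3.6 does not exclude this, since such a query has a signature long enough to identify its endpoints.

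For total communication on forests, Corollary 4.1 gives $\Omega(\log N/\log\log N)$ words, while Theorem 5.1 with $t=\lfloor\log N\rfloor$ gives $O(\log N)$. We do not know which is right. Finally, we determined the exact exponent when only queries are limited to $t$ machines. The exact exponent when updates are limited as well remains open.
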